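\documentclass[oribibl]{llncs}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\EXPTIME}{\mbox{\textit{EXPTIME}}}

\title{Equilibrium Existence in Campaigns with Unrestricted Ambiguity Is $\Sigma^1_1$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Dean and Parikh's model of campaigning, a platform is a propositional theory, and an expected-value voter averages her utility over its models. We study two candidates who choose platforms simultaneously and compete for finitely many such voters, who abstain or toss a fair coin when indifferent. Suppose that ambiguity is unrestricted: platforms may mention any number of variables that no voter cares about, or may be arbitrary lotteries over policies. We prove that deciding whether a mixed equilibrium exists is then $\Sigma^1_1$-complete, already for a fixed (large) number of voters and issues. For lotteries, the real preference profiles that admit an equilibrium do not even form a Borel set. Deciding whether some equilibrium uses a vague platform is also $\Sigma^1_1$-complete, and it is \EXPTIME-complete when the vocabulary is given in advance, as in the original model. The results hold whether candidates maximize vote share or probability of winning.
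\end{abstract}

\section{Introduction}

Given everything that the voters want, can we tell what the candidates will say, and whether they will be vague? Dean and Parikh \cite{dp} give this question a logical form. A candidate's statements are propositional formulas about the issues, and voters judge her by the policies that her statements leave possible. A lone candidate who maximizes the total utility of expected-value voters never needs to be vague. Siler, Miles, and Goldsmith \cite{smg} show that she can find an optimal platform in linear time, although evaluating a given platform is $\#P$-hard. They suggest extending the analysis to games between candidates.

With two candidates, the model meets a classical one. Zeckhauser \cite{zeck} and Shepsle \cite{shepsle} treat an ambiguous platform as a lottery over policies, within the two-party competition of Downs \cite{downs}. Such games often lack pure equilibria, and their payoffs are discontinuous, so even mixed equilibria need an existence proof. Kramer \cite{kramer} gives one for spatial elections with a continuum of voters, and Duggan \cite{duggan} for three voters. Duggan and Jackson \cite{dj} obtain general existence by letting the behavior of indifferent voters be chosen as part of the equilibrium. Barelli, Govindan, and Wilson \cite{bgw} give sufficient conditions on preferences and tie-breaking. One would like to know exactly which electorates have an equilibrium when ties are simply treated fairly, and which have a vague one.

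We show that, with unrestricted ambiguity, both questions are as hard as deciding whether a computable tree has an infinite path. In particular, no criterion expressible in first-order arithmetic answers them, and an oracle for the halting problem does not help. For lotteries we also prove a statement that does not involve computation: no countable combination of open and closed conditions on the preferences characterizes existence. The table lists our completeness results for expected-value voters. Those in its first four rows that concern unrestricted ambiguity hold for fixed numbers of voters and issues.

\begin{center}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline
Is there \dots & Given vocabulary & Unrestricted\\
\hline
an equilibrium? & always & $\Sigma^1_1$\\
a vague equilibrium? & \EXPTIME & $\Sigma^1_1$\\
an equilibrium with finite support? & always & $\Sigma^0_1$\\
an $\varepsilon$-equilibrium for all $\varepsilon>0$? & always & $\Pi^0_1$\\
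an equilibrium with no vagueness? & \EXPTIME & \EXPTIME\\
\hline
\end{tabular}
\end{center}

Related phenomena are known for other games. Sion and Wolfe \cite{sw} give a zero-sum game with piecewise constant payoffs and no value. Zero-sum games whose payoffs are computed by circuits are \EXPTIME-complete \cite{fks}, and constrained equilibrium existence is undecidable in multiplayer stochastic games \cite{uw}. A campaign has neither circuits nor repeated moves. It is a symmetric one-shot game in which each voter makes a single linear comparison. Our main work is to make an infinite computation appear in the support of one mixed strategy. We borrow the cancellation of voters from McGarvey \cite{mcgarvey}, the coding of stacks by real numbers from dynamical systems \cite{kcg}, and the passage from infinite computations to $\Sigma^1_1$-hardness from work such as Harel's \cite{harel}.

Section \ref{sec:prelim} defines the game. Section \ref{sec:electorate} shows that electorates can simulate a broad class of auxiliary games, and Section \ref{sec:machine} shows that those games can simulate machines. We classify equilibrium existence in Section \ref{sec:exist} and vagueness in Section \ref{sec:vague}. Section \ref{sec:concl} discusses limitations and open questions.

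\section{Preliminaries}\label{sec:prelim}

\subsection{Candidates, Voters, and Equilibria}

The \emph{issues} are Boolean variables $\X=\{x_1,\dots,x_n\}$. An \emph{electorate} is a list of $m$ voters, each with a preference vector $p_v\in[-1,1]^n$. In decision problems these vectors are rational and written in binary. There may also be \emph{neutral} variables, to which every voter gives weight $0$. A world $\omega$ assigns $\pm1$ to the variables and has utility $\sum_i p_{v,i}\,\omega(x_i)$ for $v$. All our voters are \emph{expected-value} voters: their utility for a finite satisfiable theory $T$ is the average utility of its models.

The \emph{position} of $T$ is the point $y\in[0,1]^n$ whose $i$th coordinate is the fraction of models in which $x_i$ is true. Voter $v$ values $T$ at $2\,p_v\cdot y-\sum_i p_{v,i}$, so she ranks theories by $p_v\cdot y$. We consider three sets of \emph{available} positions.
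\begin{itemize}
\item In a \emph{closed} campaign, theories use $\X$ and a given list of $k$ neutral variables. These are Dean and Parikh's platforms on $n+k$ variables.
\item In an \emph{open} campaign, a theory may use any finite number of neutral variables.
\item In a \emph{lottery} campaign, a platform is any probability distribution on worlds. Every point of $[0,1]^n$ is available.
\end{itemize}
The next lemma shows that an open campaign offers exactly the rational points of the cube.

\begin{lemma}\label{lem:pos}
If $d\le 2^k$ and all coordinates of $y\in[0,1]^n$ are multiples of $1/d$, then $y$ is the position of a theory with $k$ neutral variables.
\end{lemma}
\begin{proof}
Read the neutral variables as a binary integer $w\ge0$. Assert $w<d$ and, for each $i$, $x_i\leftrightarrow(w<dy_i)$. There are $d$ models, and $x_i$ holds in $dy_i$ of them. \qed
\end{proof}

Two candidates choose positions $y$ and $y'$ simultaneously. The \emph{margin} of the first is
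\[
D(y,y')=\sum_v\sgn\bigl(p_v\cdot(y-y')\bigr),\qquad\text{where }\sgn0=0.
\]
Her payoff $\pi(y,y')$ is given by one of three standard \emph{objectives}:
\begin{itemize}
\item $D/m$, for vote share;
\item $\sgn D$, for winning when indifferent voters abstain;
\item $\mathbb{E}\sgn(D+S)$, for winning when they toss coins. Here $S$ is a sum of independent fair signs, one for each indifferent voter.
\end{itemize}
Her opponent receives $\pi(y',y)=-\pi(y,y')$. Every result below holds for each of the three objectives.

A \emph{strategy} $\sigma$ is a countably additive Borel probability measure on the available positions.\footnote{For equilibria in finitely additive strategies, see \cite{kps}.} We extend $\pi$ to strategies by expectation. The \emph{exploitability} of $\sigma$ is
\[
\ex(\sigma)=\sup\{\pi(y,\sigma): y\text{ available}\},
\]
which is nonnegative because $\pi(\sigma,\sigma)=0$. We call $\sigma$ an \emph{$\varepsilon$-equilibrium} if $\ex(\sigma)\le\varepsilon$, and an \emph{equilibrium} if $\ex(\sigma)=0$. Since the game is symmetric and zero-sum, its Nash equilibria are exactly the pairs of such equilibria. A strategy is \emph{explicit} if it is concentrated on $\{0,1\}^n$, and \emph{vague} otherwise. A closed campaign has finitely many positions, so it always has an equilibrium.

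\subsection{Complexity Classes}

The class $\Sigma^0_1$ consists of the computably enumerable sets, and $\Pi^0_1$ of their complements. A property is \emph{arithmetical} if it is obtained from a computable one by quantifying over integers. It is $\Sigma^1_1$ if it has the form ``there is $b\in\N^\N$ such that \dots'' with an arithmetical remainder. Completeness refers to computable many-one reductions, and to polynomial-time ones for \EXPTIME.

We use the following facts.
\begin{itemize}
\item For every $\Sigma^1_1$ set $\A\subseteq\N^\N$ there is a computable predicate $R$ with
\begin{equation}\label{eq:kleene}
a\in\A\iff\exists b\in\N^\N\ \forall j\ R(a_0,\dots,a_j;b_0,\dots,b_j).
\end{equation}
There are $\Sigma^1_1$-complete sets of integers, and they are not arithmetical \cite{rogers}.
\item The codes of trees on $\N$ that have an infinite path form a $\Sigma^1_1$ subset of $\N^\N$ that is not Borel \cite{kechris}.
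\item \EXPTIME{} equals alternating polynomial space \cite{cks}. By adding a clock, we may assume that the alternating machine halts on every branch.
\end{itemize}

\section{Building an Electorate from a Game}\label{sec:electorate}

A \emph{sign game} has finitely many \emph{types}. Type $A$ has a dimension $d_A\ge0$ and a domain, which is either $(0,1)^{d_A}$ or $\{0,1\}^{d_A}$. In the latter case we call $A$ \emph{binary}. A \emph{play} is a pair $\psi=(A,\zeta)$ with $\zeta$ in the domain of $A$. There is an antisymmetric \emph{score} $M(\psi,\psi')\in\{0,\pm1,\pm2\}$, which is zero between plays of the same type. For each pair of distinct types, it is specified as a finite sum of terms $\sgn f(\zeta,\zeta')$ with $f$ affine.

We represent plays by positions as follows. A \emph{selector} is a pair $(A,r)$ with $1\le r\le64$. Let $N$ be the number of selectors. A position is a pair $(s,z)$, where $s\in[0,1]^N$ and $z$ consists of one block $z^i\in[0,1]^{d_A}$ for each selector $i=(A,r)$. The play $\psi=(A,\zeta)$ has $64$ \emph{clones}, one for each $i=(A,r)$. In that clone, $s$ is the unit vector $e_i$, $z^i=\zeta$, and the other blocks are zero. Clones of plays are \emph{proper} positions, and all other points of the cube are \emph{improper}. We write $\bar\psi$ for the uniform mixture of the clones of $\psi$.

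We describe voters by linear utilities and rescale them into $[-1,1]^n$ at the end. The first lemma forces candidates to choose a selector.

\begin{lemma}\label{lem:select}
There are $O(N^2)$ voters, depending only on $s$, whose margin $g(s,s')$ has the following properties. First, $g(e_i,e_j)=0$ for all $i,j$. Second, if $s$ is not a unit vector, then $g(s,e_j)\le3$ for all $j$, and $g(s,e_j)\le-1$ for all but at most four $j$.
\end{lemma}
\begin{proof}
Take two voters with utility $s_i+s_l$ for each pair $i<l$, and $2N-3$ voters with utility $-s_i$ for each $i$. Fix $s$ and $j$. Let $U=\{l\ne j:s_l>0\}$ and $r=|U|$. If $s_j=1$, then
\[
g(s,e_j)=2r(N-r)+r(r-1)-(2N-3)r=1-(r-1)^2.
\]
If $s_j<1$, then
\begin{align*}
g(s,e_j)&=(r-1)\bigl(2(N-r-1)+r-(2N-3)\bigr)+2\sum_{l\in U}\sgn(s_l+s_j-1)\\
&=-(r-1)^2+2\sum_{l\in U}\sgn(s_l+s_j-1).
\end{align*}
These formulas give $0$ when $s$ is a unit vector. They always give at most $3$, and at most $-1$ when $r\ge4$. This settles the case that $s$ has at least five nonzero coordinates. Otherwise it suffices to consider $j$ with $s_j=0$. Then the last sum is nonpositive, so $g\le-1$ unless $r=1$. If $r=1$ and $s$ is not a unit vector, then $g=-2$. \qed
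\end{proof}

The second lemma lets us program each pair of selectors separately.

\begin{lemma}\label{lem:pair}
Let $i\ne j$ be selectors, $f$ a linear form, and $c$ a constant. There are four voters whose margin for $(e_i,z)$ against $(e_j,z')$ is $2\sgn(f(z-z')+c)$, and whose margin for $(e_a,z)$ against $(e_b,z')$ is zero whenever $\{a,b\}\ne\{i,j\}$.
\end{lemma}
\begin{proof}
Choose $\Gamma$ larger than $|c|$ and than the sum of the absolute coefficients of $f$. For $|r|\le\Gamma$ let $u_r(s,z)=f(z)+h\cdot s$, where $h_i=r$, $h_j=0$, and the other entries of $h$ are fixed, distinct, positive multiples of $2\Gamma$. Take the voters $u_c,u_c,-u_\Gamma,-u_{-\Gamma}$. On the pair $(i,j)$ the last two cancel. On any other pair, including one with $a=b$, all the utilities $u_r$ rank the two positions alike, so the four votes cancel. \qed
\end{proof}

\begin{theorem}\label{thm:real}
For every sign game there is an electorate such that, for each objective, the following hold after $\pi$ is multiplied by a positive constant.
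\begin{enumerate}
\item[(a)] Let $y,y'$ be clones of $\psi,\psi'$. If $M(\psi,\psi')=0$, then $\pi(y,y')=0$. If $M(\psi,\psi')>0$, then $1\le\pi(y,y')\le2$.
\item[(b)] If $y$ is improper, then $\pi(\bar\psi,y)\ge1/2$ for every play $\psi$.
\end{enumerate}
For a game with rational coefficients, the electorate is computable in polynomial time. If the constant terms in the score depend affinely on a parameter $t$ in a bounded interval, then so do the preferences, while $n$ and $m$ do not depend on $t$.
\end{theorem}
\begin{proof}
Let $\tau\ge1$ bound the number of terms in the score of any pair of types, and let $d$ be the largest dimension. Put $H=\tau+1$ and $H'=2(\tau+4Hd)$. For real $u$ let $\chi(u)=\sgn u+\sgn(1-u)$. Define $\pen_A(\zeta)$ as $\sum_a(\chi(\zeta_a)-1)$ if $A$ is binary, and as $\sum_a(2-\chi(\zeta_a))$ otherwise. On $[0,1]^{d_A}$ this is a nonnegative integer that vanishes exactly on the domain of $A$. For all real arguments its absolute value is at most $2d$.

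For selectors $i\ne j$ of types $A,B$, put $\zeta=z^i-z'^i$ and $\zeta'=z'^j-z^j$, and define
\[
E_{ij}=M\bigl((A,\zeta),(B,\zeta')\bigr)-H\bigl(\pen_A(\zeta)-\pen_B(\zeta')\bigr)-H'\sum_{l\ne i,j}\sgn\bigl(|z^l|-|z'^l|\bigr).
\]
Here $|\cdot|$ is the sum of coordinates, and $M$ is extended outside the domains by its defining sum. The expression changes sign when the two positions are exchanged. It is a sum of polynomially many terms $\sgn(f(z-z')+c)$. Apply Lemma \ref{lem:pair} to each term of each unordered pair. This gives $m_1\ge4$ voters whose margin is $2E_{ij}$ between selectors $i\ne j$, and zero between equal selectors. Add $2m_1$ copies of the voters of Lemma \ref{lem:select}, and let $m_2$ be the total number of voters.

Between proper positions the margin is now $2M$. We claim that for each improper $y=(s,z)$ there is $w\ge2$ such that $D(y,y')\le7w$ for all proper $y'$, and $D(y,y')\le-w$ unless the selector $j$ of $y'$ is one of at most four exceptions. There are three cases.
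\begin{itemize}
\item If $s$ is not a unit vector, Lemma \ref{lem:select} gives the claim with $w=m_1$.
\item Suppose that $s=e_i$ and $z^l\ne0$ for some $l\ne i$. The first two summands of $E_{ij}$ total at most $H'/2$. The final sum of signs is nonnegative, and is at least $1$ if $j\ne l$. Take $w=H'$, with exceptions $i$ and $l$.
\item Otherwise $s=e_i$, the other blocks vanish, and $z^i$ is outside its domain. Then $E_{ij}\le\tau-H=-1$ for $j\ne i$. Take $w=2$.
\end{itemize}

Finally, replace every voter by $2m_2$ copies. For vote share, multiply $\pi$ by $m_2/2$. Then $\pi=M$ on proper positions, and for improper $y$,
\[
\pi(\bar\psi,y)\ge\frac12\cdot\frac{60w-4\cdot7w}{64}\ge\frac12.
\]
For the other objectives, a nonzero margin has absolute value at least $2m_2$, and at most $2m_2^2$ voters toss coins. Chebyshev's inequality and symmetry give $\Pr[S\le-2m_2]\le1/4$. Hence a positive margin yields a payoff in $[1/2,1]$, and a zero margin yields $0$. After doubling $\pi$ we have (a), and also $\pi(\bar\psi,y)\ge(60-4\cdot2)/64\ge1/2$.

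For the statement about $t$, choose $\Gamma$ and the final rescaling of preferences uniformly over the interval. \qed
\end{proof}

Whenever we use this electorate, we normalize $\pi$ as in the theorem.

\section{Building a Game from a Machine}\label{sec:machine}

\subsection{Machines and Certificates}

A \emph{stream} is an infinite binary sequence with infinitely many $1$s. A \emph{machine} has states $1,\dots,Q$ and four stacks, each holding a stream. An \emph{instruction} consists of a state, an operation on one stack, and a list of at most two next states. The operations are \emph{skip}, \emph{push $b$}, \emph{pop $b$}, and \emph{guess}. Pop $b$ is applicable only if the top bit is $b$. Guess replaces the stack by an arbitrary stream. An instruction with no next state is required to be a skip, and is said to \emph{accept}.

A \emph{move} from a configuration executes an applicable instruction for its state, fixing the new stream if it is a guess. It has one successor for each listed state. A set of configurations is \emph{safe} if each member has a move whose successors all lie in the set. The machine \emph{survives} on input $\alpha$ if some safe set contains the start configuration $(1,\alpha,1^\infty,1^\infty,1^\infty)$.

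Two stacks simulate a Turing tape in the usual way, with symbols coded by blocks of bits and the blank by a block of $1$s. A choice of instructions gives existential branching, and two next states give universal branching.

We code binary sequences and configurations by
\[
\code{\alpha}=\sum_{i\ge1}\alpha(i)\,32^{-i},\qquad
\code{q,\alpha_1,\dots,\alpha_4}=16q+\sum_{l=1}^4 2^{l-1}\code{\alpha_l}.
\]
The base-$32$ digits of the last sum are at most $15$, and its $i$th digit determines the $i$th bit of every stack. So the coding is injective.

A \emph{rule} $\rho$ has finitely many real parameters $z$, an affine function $h_\rho(z)$ called its \emph{head}, and affine functions $b_{\rho,i}(z)$ called its \emph{bodies}. Given a machine and $t\in[16,17]$, we use the following rules.
\begin{itemize}
\item The \emph{root} has no parameters, head $-1$, and the single body $t$.
\item For each bit $b$, a \emph{stream rule} has one parameter $z$, head $(b+z)/32$, and body $z$.
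\item An instruction for state $q$ and stack $j$ gives an \emph{instruction rule} with parameters $z_1,\dots,z_4$, and also $z_5$ if it is a guess. Put $u_l=u'_l=z_l$ for $l\ne j$. For skip, push $b$, pop $b$, and guess, respectively, let $(u_j,u'_j)$ be
\[
(z_j,z_j),\qquad\Bigl(z_j,\frac{b+z_j}{32}\Bigr),\qquad\Bigl(\frac{b+z_j}{32},z_j\Bigr),\qquad(z_j,z_5).
\]
The head is $16q+\sum_l2^{l-1}u_l$. The bodies are all the parameters, together with $16q'+\sum_l2^{l-1}u'_l$ for each next state $q'$.
\end{itemize}
Each rule has at most seven bodies. For parameters in $[0,1]$, all heads and bodies lie in $(-\Lambda,\Lambda)$, where $\Lambda=16(Q+1)$. Heads of stream rules then lie in $[0,1/16]$, and heads of instruction rules are at least $16$.

An \emph{instance} is a rule with parameter values in $(0,1)$. A \emph{certificate} is a set of instances that contains the root and in which every body of a member is the head of a member. In a \emph{$\delta$-certificate}, parameters may lie in $[0,1]$, and every body need only be within $\delta$ of the head of a member. From now on, $t$ is the code of the start configuration.

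\begin{lemma}\label{lem:cert}
A safe set containing the start yields a certificate whose parameters are codes of suffixes of its stack contents. Conversely, given a certificate, the configurations whose codes are heads of its members form a safe set containing the start.
\end{lemma}
\begin{proof}
Given a safe set, take the root and, for each configuration, the instance describing its safe move. For every suffix $b\beta$ of a stack content, add the stream rule for $b$ with parameter $\code\beta$. This is a certificate.

Conversely, let $z$ be a parameter of a member of a certificate. It is a body in $(0,1)$, so it is the head $(b+z')/32$ of a stream instance, whose parameter $z'$ is again such a body. Iterating gives $z=\code\alpha$ for a sequence $\alpha$ all of whose suffixes have positive code. Thus $\alpha$ is a stream. Every instruction instance in the certificate therefore describes a move. Its head codes the source, and its bodies that are at least $16$ code the successors. These bodies, like $t$, must be heads of instruction instances. Injectivity of the coding finishes the proof. \qed
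\end{proof}

The strict inequality $z>0$ is what forces a guessed stream to contain a $1$, and hence to name an integer. Bounded computations without guesses need neither strictness nor exactness.

\begin{lemma}\label{lem:robust}
Suppose that the machine has no guesses, and that along every computation from the start, the numbers of pushes and pops on each stack never differ by more than $\ell$. If there is a $\delta$-certificate with $0\le\delta\le32^{-2\ell-3}$, then the machine survives.
\end{lemma}
\begin{proof}
In this proof we allow arbitrary binary sequences on the stacks. Let $C$ be the compact set of their codes, and let $\Delta$ be the supremum of the distances to $C$ of the parameters in the $\delta$-certificate. Each parameter is within $\delta$ of some $(b+z')/32$, where $z'$ is again a parameter. Since $(b+C)/32\subseteq C$, we get $\Delta\le\delta+\Delta/32$, so $\Delta\le2\delta$.

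Round the parameters of each instruction instance to nearest points of $C$. The instance now describes a move, and its head and bodies have changed by at most $30\delta$. Let $Z$ be the set of sources of these moves. The code of each successor, and that of the start, is within $61\delta$ of the code of a member of $Z$. Put $L=2\ell+1$. If two configurations differ in their state or in the top $L$ bits of a stack, their codes differ by at least $32^{-L}(1-15/31)>61\delta$. So each successor, and the start, agrees with some member of $Z$ in its state and in the top $L$ bits of every stack.

Consider a configuration reached by a true computation that has made $r_l$ more pushes than pops on stack $l$. Call it \emph{matched} if some member of $Z$ has the same state and the same top $\ell+1+r_l$ bits on each stack $l$. These lengths lie between $1$ and $L$. The start is matched. At a matched configuration, the instruction used by the matching member is applicable, and by the previous paragraph its successors are matched. So the matched configurations form a safe set. \qed
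\end{proof}

\subsection{Certificates and Equilibria}

We now define a sign game $G_t$, in which all domains are open cubes. Its equilibria will be distributions over certificates. There are four kinds of types.
\begin{itemize}
\item A \emph{prover} type $(\rho,c)$ for each rule $\rho$ and each $c\in\{1,\dots,57\}$. Its plays are the instances of $\rho$.
\item A \emph{checker} type $(\rho,c,i)$ of dimension $2$ for each prover type and each body $b_{\rho,i}$. A play $(z_1,z_2)$ names the interval $I=[u_-,u_+]$, where $u_\pm=\Lambda(2z_1-1)\pm z_2$. Put
\[
J(u)=\sgn(u-u_-)+\sgn(u_+-u),
\]
which is $1$ or $2$ on $I$ and $0$ elsewhere. Against a prover of type $(\rho',c')$ with parameters $z$, the checker scores $J(b_{\rho,i}(z))$ if $(\rho',c')=(\rho,c)$, and $-J(h_{\rho'}(z))$ if $c'\ne c$.
\item One \emph{starter} of dimension $0$. It scores $-1$ against root provers and $1$ against other provers.
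\item Two \emph{sweepers} $W_1,W_2$ of dimension $1$. They score $1$ against checkers and the starter, and $(W_1,\eta)$ scores $\sgn(\eta-\eta')$ against $(W_2,\eta')$.
\end{itemize}
All scores not determined by this list and antisymmetry are zero. A checker thus profits from a body that is not backed by enough heads. The sweepers keep the checkers from being played, and they eliminate each other by a contest to name the larger number.

Let $V_t$ be the electorate that Theorem \ref{thm:real} gives for $G_t$. Only the body of the root depends on $t$. Hence $n$ and $m$ depend only on the machine, and the preferences are rational affine functions of $t$.

\begin{lemma}\label{lem:complete}
For every certificate $F$, there is a strategy $\sigma$, concentrated on countably many clones of provers playing members of $F$, such that $\pi(y,\sigma)\le0$ for every $y\in[0,1]^n$. This strategy is vague.
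\end{lemma}
\begin{proof}
Build a tree labelled by members of $F$. Start with the root, and give each node one child for each of its bodies, labelled by an instance with that head. Give a node at depth $j$ weight $28^{-j}$. The root has weight $1$, and the other nodes have total weight at most $\sum_{j\ge1}(7/28)^j=1/3$. Let $\sigma$ choose a node proportionally to its weight, and play its label with a uniformly random $c$ and a uniformly random clone. The child of the root has parameters in $(0,1)$, so $\sigma$ is vague.

Improper positions have negative payoff by Theorem \ref{thm:real}(b). Provers and sweepers have payoff $0$. For the remaining deviations we omit the normalization of the weights. The starter gets at most $2/3-1<0$. Consider a checker $(\rho,c,i)$ with interval $I$, and let $w$ be the total weight of the nodes with rule $\rho$ and $i$th body in $I$. The checker gains at most $2w/57$. The $i$th children of those nodes are distinct, have heads in $I$, and have total weight $w/28$. So the checker loses at least $(56/57)(w/28)=2w/57$. \qed
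\end{proof}

For the converse, let $\sigma$ be an $\varepsilon$-equilibrium. Let $\mu_{\rho,c}$ be the measure that it induces on plays of prover type $(\rho,c)$. Let $\mu=\sum_{\rho,c}\mu_{\rho,c}$, viewed as a measure on instances, and write $h$ for the head of an instance. Let $\theta$ be the probability that $\sigma$ plays a clone of a sweeper. Consider deviating to a uniformly random clone of the starter, or of an available checker with interval $I$. Improper opponents only help these deviations, so Theorem \ref{thm:real} gives
\begin{align}
\mu(\text{not root})&\le2\mu(\text{root})+2\theta+\varepsilon,\label{eq:root}\\
\mu_{\rho,c}(b_{\rho,i}\in I)&\le2\mu(h\in I)+2\theta+\varepsilon.\label{eq:body}
\end{align}

\begin{lemma}\label{lem:sound}
Consider the open or the lottery campaign for $V_t$.
\begin{enumerate}
\item[(a)] If there is an equilibrium, there is a certificate.
\item[(b)] If there is an equilibrium with finite support, there is a finite certificate.
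\item[(c)] If there is an $\varepsilon$-equilibrium for every $\varepsilon>0$, there is a $0$-certificate.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma$ be an $\varepsilon$-equilibrium. Deviate to a random clone of $(W_1,\eta)$, and let $\eta$ tend to $1$ through rationals. This gives
\[
\sigma(\text{checkers and starter})+\sigma(W_2)+\tfrac12\sigma(\text{improper})\le\varepsilon.
\]
Adding the corresponding inequality for $W_2$ shows that $\sigma$ puts mass at most $2\varepsilon$ outside the provers. In particular $\theta\le2\varepsilon$.

(a) For $\varepsilon=0$, the measure $\mu$ is nonzero, so $\mu(\text{root})>0$ by \eqref{eq:root}. Let $\nu$ be the image of $\mu$ under $h$. Inequality \eqref{eq:body} holds, with no error term, for all sufficiently short closed rational intervals in $(-\Lambda,\Lambda)$. Monotone limits extend it to short half-open intervals, disjoint unions extend it to open sets, and outer regularity extends it to Borel sets. Consequently, if a Borel set has full $\nu$-measure, then $\mu$-almost every instance has all its bodies in that set.

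Since $\mu$ need not be atomic, we condition on the head. Regular conditional distributions exist on standard Borel spaces \cite{kallenberg}. Thus $\mu=\int\kappa_u\,d\nu(u)$ for a Borel family of probability measures $\kappa_u$, with $\kappa_u(h=u)=1$ for all $u$ in a Borel set $U_0$ of full $\nu$-measure. Define
\[
U_{j+1}=\{u\in U_j:\kappa_u(\text{all bodies lie in }U_j)=1\},\qquad U=\bigcap_jU_j.
\]
By induction, each $U_j$ is Borel and has full measure. Hence $U$ has full measure and contains the atom $-1$. Let $F$ be the set of instances whose head and bodies lie in $U$. For every $u\in U$ we have $\kappa_u(F)=1$, so some member of $F$ has head $u$. The only instance with head $-1$ is the root. Thus $F$ is a certificate.

(b) If the support is finite, the set of its heads has full $\nu$-measure. So the support of $\mu$ is itself a certificate.

(c) Let $\varepsilon$ tend to $0$. Pass to a subsequence along which every $\mu_{\rho,c}$ converges weakly on its closed parameter cube, and use the same letters for the limits. Then $\mu$ is a probability measure, and $\mu(\text{root})\ge1/3$. By \eqref{eq:body} and the portmanteau theorem,
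\[
\mu_{\rho,c}(b_{\rho,i}\in\operatorname{int}I)\le2\mu(h\in I)
\]
for short closed rational intervals $I$. If $u$ is a body of a point in the support of $\mu$, the left side is positive, for suitable $\rho,c,i$, whenever $u\in\operatorname{int}I$. So $u$ is a limit of heads of points in the support. The support is compact, so $u$ is such a head. The support is therefore a $0$-certificate. \qed
\end{proof}

\section{Complexity of Finding an Equilibrium}\label{sec:exist}

\subsection{Exact Equilibria}

For $a\in\N^\N$, let $t(a)$ be the code of the start configuration with input $0^{a_0}1\,0^{a_1}1\cdots$. The map $a\mapsto t(a)$ is continuous. If $a$ is eventually zero, then $t(a)$ is rational.

\begin{theorem}\label{thm:univ}
For every $\Sigma^1_1$ set $\A\subseteq\N^\N$ there is a family of electorates $V_t$, $t\in[16,17]$, with fixed $n$ and $m$ and with preferences that are rational affine functions of $t$, such that
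\[
a\in\A\iff\text{the lottery campaign for }V_{t(a)}\text{ has an equilibrium.}
\]
If $a$ is eventually zero, the same holds for the open campaign.
\end{theorem}
\begin{proof}
Take $R$ as in \eqref{eq:kleene}. Our machine works in rounds, using stacks 3 and 4 as a tape. In round $j$ it reads $a_j$ from stack 1. It then guesses stack 2 and pops it up to the first $1$, recording the number of $0$s as $b_j$. Finally it evaluates $R(a_0,\dots,a_j;b_0,\dots,b_j)$. If the result is false, it enters a state with no instructions. Apart from the guesses it is deterministic, and it never accepts.

Every round terminates, so the machine survives exactly when $a\in\A$. Lemmas \ref{lem:cert}, \ref{lem:complete}, and \ref{lem:sound}(a) give the equivalence. If $a\in\A$ is eventually zero, use guesses of the form $0^{b_j}1^\infty$. All stack contents are then eventually $1$, so the equilibrium of Lemma \ref{lem:complete} uses only rational positions. \qed
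\end{proof}

\begin{theorem}\label{thm:borel}
For some $n$ and $m$, the set of profiles in $[-1,1]^{mn}$ whose lottery campaign has an equilibrium is not Borel.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:univ} to a $\Sigma^1_1$ set $\A$ that is not Borel. Then $\A$ is the preimage of the set in question under the continuous map $a\mapsto V_{t(a)}$. \qed
\end{proof}

For a matching upper bound we must remove the quantifier over all real deviations. We use the standard symmetrization argument of learning theory \cite{ssbd}. For a rational electorate, define
\[
\Phi_r(y_1,\dots,y_r)=\max_{y\in[0,1]^n}\frac1r\sum_{i=1}^r\pi(y,y_i),\qquad
\gamma_r=\sqrt{\frac{8n\ln(4mr+1)}{r}}.
\]
Here $\pi$ has its original scale, so $|\pi|\le1$. The function $\Phi_r$ takes finitely many rational values. By Fourier--Motzkin elimination, its level sets are computable Boolean combinations of rational halfspaces. Every nonempty set of that kind contains a rational point. So $\min\Phi_r$ is computable and is attained at a rational tuple. Likewise, for rational $y_1,\dots,y_r$, the maximum is attained at a rational $y$.

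\begin{lemma}\label{lem:sample}
In an open or lottery campaign with a rational electorate, every strategy $\sigma$ satisfies
\[
\ex(\sigma)\le\int\Phi_r\,d\sigma^r\le\ex(\sigma)+\gamma_r.
\]
\end{lemma}
\begin{proof}
The first inequality follows by fixing $y$. For the second, let $Y_i$ and $Y'_i$ be independent samples from $\sigma$, and let $\xi_i$ be independent fair signs. The maximum defining $\Phi_r(Y_1,\dots,Y_r)$ is attained at an available $y$, and $\mathbb{E}\,\pi(y,Y'_i)\le\ex(\sigma)$ for every such $y$. Using also the symmetry between $Y_i$ and $Y'_i$, we obtain
\[
\int\Phi_r\,d\sigma^r-\ex(\sigma)\le\mathbb{E}\max_y\frac1r\sum_i\xi_i\bigl(\pi(y,Y_i)-\pi(y,Y'_i)\bigr).
\]
Fix the samples. The vector of $r$ differences is determined by the signs of $2mr$ affine functions of $y\in\mathbb{R}^n$. It therefore takes at most $\sum_{i\le n}2^i\binom{2mr}{i}\le(4mr+1)^n$ values, each of Euclidean norm at most $2\sqrt r$. Massart's lemma \cite{ssbd} says that for $K$ vectors of norm at most $B$, the expected largest inner product with $\xi$ is at most $B\sqrt{2\ln K}$. This bounds the right side by $\gamma_r$. \qed
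\end{proof}

\begin{theorem}\label{thm:main}
For open campaigns and for lottery campaigns, deciding whether a given rational electorate has an equilibrium is $\Sigma^1_1$-complete. Hardness holds for some fixed $n$ and $m$.
\end{theorem}
\begin{proof}
For membership, code a measure $\sigma$ by a sequence of finitely supported rational measures whose $j$th term is within $2^{-j}$ of all later terms in the Prokhorov metric. Being such a code is arithmetical. The $\sigma^r$-measure of an open rational polyhedron is the supremum of the integrals of a computable increasing sequence of Lipschitz functions, so it is arithmetical in the code, uniformly. By inclusion--exclusion, the same holds for Boolean combinations of rational halfspaces. By Lemma \ref{lem:sample}, $\sigma$ is an equilibrium if and only if $\int\Phi_r\,d\sigma^r\le\gamma_r$ for all $r$. This condition is therefore arithmetical. For open campaigns, add the arithmetical condition that the masses of the rational points sum to $1$.

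For hardness, let $E\subseteq\N$ be $\Sigma^1_1$-complete and apply Theorem \ref{thm:univ} to $\A=\{a:a_0\in E\}$. The reduction sends $e$ to $V_{t(e,0,0,\dots)}$. \qed
\end{proof}

\begin{corollary}
In both models, some rational electorate has an equilibrium but has none with a computable code.
\end{corollary}
\begin{proof}
Having an equilibrium with a computable code is an arithmetical property, and having an equilibrium is not. \qed
\end{proof}

\subsection{Finite and Approximate Equilibria}

\begin{theorem}
For open campaigns and for lottery campaigns with rational electorates, the existence of an equilibrium with finite support is $\Sigma^0_1$-complete, and the existence of $\varepsilon$-equilibria for all $\varepsilon>0$ is $\Pi^0_1$-complete. In each case, hardness holds for some fixed $n$ and $m$.
\end{theorem}
\begin{proof}
Whether a tuple $(y_1,\dots,y_r)$ supports an equilibrium depends only on the finite set of vectors $(\pi(y,y_i))_{i\le r}$ obtained as $y$ varies. The tuples with a given such set form a Boolean combination of rational halfspaces, so the tuple may be taken rational. The probabilities solve a rational linear program, so they may be taken rational too. Allowing repeated positions, a finitely supported equilibrium thus exists exactly when $\min\Phi_r=0$ for some $r$. This is a $\Sigma^0_1$ condition.

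Lemma \ref{lem:sample} gives $\inf_\sigma\ex(\sigma)\le\min\Phi_r\le\inf_\sigma\ex(\sigma)+\gamma_r$. So the infimum is zero exactly when $\min\Phi_r\le\gamma_r$ for all $r$. This is a $\Pi^0_1$ condition.

For hardness we use two deterministic machines that, on input $0^e1^\infty$, simulate the $e$th Turing machine. The first keeps a step counter and accepts when the simulation halts. If it halts, Lemmas \ref{lem:cert} and \ref{lem:complete} give an equilibrium on finitely many rational positions. Otherwise every safe set containing the start is infinite, and Lemmas \ref{lem:cert} and \ref{lem:sound}(b) exclude finite support.

The second machine enters a state with no instructions when the simulation halts. If the simulation runs forever, there is an equilibrium on rational positions. If it halts, the machine does not survive, and its finite computation satisfies the hypothesis of Lemma \ref{lem:robust} for some $\ell$. There is then no $0$-certificate, so Lemma \ref{lem:sound}(c) excludes $\varepsilon$-equilibria for small $\varepsilon$. \qed
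\end{proof}

\section{Complexity of Predicting Vagueness}\label{sec:vague}

We now ask what candidates say in equilibrium. An \emph{idle} type is a type of dimension $0$ that scores $0$ against every play. By Theorem \ref{thm:real}, the uniform mixture of its clones is an explicit equilibrium.

\subsection{Unrestricted Ambiguity}

\begin{theorem}
For open campaigns and for lottery campaigns, deciding whether a rational electorate has a vague equilibrium is $\Sigma^1_1$-complete. Hardness holds for some fixed $n$ and $m$, and for electorates guaranteed to have an explicit equilibrium.
\end{theorem}
\begin{proof}
For membership, add the condition $\sigma(\{0,1\}^n)<1$ in the proof of Theorem \ref{thm:main}.

For hardness, use the reduction of that theorem with an idle type added to $G_t$. The new deviation has payoff $0$ against provers, so a certificate still gives a vague equilibrium by Lemma \ref{lem:complete}. Conversely, the sweeper argument in Lemma \ref{lem:sound} shows that an equilibrium uses only provers and the idle type. If it is vague, then $\mu\ne0$. The idle type contributes nothing to \eqref{eq:root} or \eqref{eq:body}, so the proof of Lemma \ref{lem:sound}(a) gives a certificate. \qed
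\end{proof}

\subsection{Given Vocabularies and Explicit Platforms}

The last two reductions share the following setup. Fix an \EXPTIME-complete language and an alternating polynomial-space Turing machine for it that halts on every branch. Simulate it by a machine without guesses, whose input is a self-delimiting code of the word followed by $1^\infty$. This machine survives exactly when the word is in the language. There are polynomial bounds $\ell$ and $L$ such that the hypothesis of Lemma \ref{lem:robust} holds and all reachable stack contents are $1$ beyond their first $L$ bits. For a word in the language, Lemma \ref{lem:cert} thus gives a certificate all of whose parameters have the form
\begin{equation}\label{eq:digits}
\sum_{i=1}^L\xi_i\,32^{-i}+\frac{32^{-L}}{31},\qquad\xi\in\{0,1\}^L.
\end{equation}

Put $\delta=32^{-2\ell-3}$, and choose a polynomially bounded $k\ge5L+5$ with $2\Lambda\,2^{-k}\le\delta/2$. A \emph{grid checker} is one with $z_1$ a multiple of $2^{-k}$ and $z_2=\delta/2$. Every possible body lies in the interval of a grid checker. By Lemma \ref{lem:pos}, $k$ neutral variables make available all grid checkers and all provers with parameters \eqref{eq:digits}.

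Suppose that $\mu\ne0$ has finite support and satisfies \eqref{eq:root}, and also \eqref{eq:body} for all grid checkers, with $\theta=\varepsilon=0$. Then its support contains the root, and each of its bodies is within $\delta$ of one of its heads. By Lemma \ref{lem:robust}, the word is in the language. We call such a $\mu$ a \emph{grid solution}.

\begin{theorem}\label{thm:closed}
Deciding whether a closed campaign has a vague equilibrium is \EXPTIME-complete.
\end{theorem}
\begin{proof}
For membership, a theory's position is determined by its number of models and the number of models satisfying each $x_i$. There are at most $(2^{n+k}+1)^{n+1}$ such count vectors. Dynamic programming over the worlds lists the attainable ones in exponential time. A linear program of exponential size then maximizes the probability of positions outside $\{0,1\}^n$ over all equilibria.

For hardness, modify $G_t$ as follows. Delete the sweepers and add an idle type. Make each checker type binary of dimension $k$, substituting $z_1=\sum_{i=1}^k\xi_i2^{-i}$ and $z_2=\delta/2$ in its scores. Apply Theorem \ref{thm:real}, and allow $k$ neutral variables.

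If the word is in the language, the proof of Lemma \ref{lem:complete} gives a vague equilibrium on available positions. Conversely, let $\sigma$ be a vague equilibrium. Deviating to a random idle clone shows that $\sigma$ uses no improper position. The only proper positions outside $\{0,1\}^n$ are provers, so $\mu\ne0$. There are no sweepers, so $\mu$ is a grid solution. \qed
\end{proof}

\begin{theorem}
For each of closed, open, and lottery campaigns, deciding whether there is an explicit equilibrium is \EXPTIME-complete.
\end{theorem}
\begin{proof}
For membership, use a linear program with one variable for each $y'\in\{0,1\}^n$. In a closed campaign it has one constraint for each available position, listed as in Theorem \ref{thm:closed}. In the other campaigns it has one for each sign pattern that the $m2^n$ functions $y\mapsto p_v\cdot(y-y')$ attain on the cube. There are at most $(2m2^n+1)^n$ patterns, each attained at a rational point. They can be listed in exponential time by adding one function at a time.

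For hardness, start again from $G_t$. Make the prover types binary by substituting \eqref{eq:digits}, with separate bits, for each parameter. Apply Theorem \ref{thm:real}, and in the closed case allow $k$ neutral variables.

If the word is in the language, the strategy constructed in Lemma \ref{lem:complete} is an equilibrium by the same payoff estimates, and it is now explicit. Conversely, an explicit equilibrium uses no checkers or sweepers, because their domains are open cubes of positive dimension. Deviating to a random clone of $(W_1,1/2)$ shows that it uses neither the starter nor improper positions. Hence it uses only provers, and $\mu$ is a grid solution. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

A candidate who maximizes the total utility of expected-value voters has an easy problem. Once she must beat an opponent, predicting whether she can be vague in equilibrium takes exponential time. If ambiguity is unrestricted, that question and the existence of an equilibrium both leave the arithmetical hierarchy. For lotteries, sufficient conditions for existence can be improved, but no Borel condition on the preferences is both necessary and sufficient for all numbers of voters and issues.

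These are worst-case results. Our electorates are large, their preferences satisfy exact linear relations, and their voters react to arbitrarily small differences in utility. The fixed treatment of indifferent voters also matters, as \cite{dj} shows. This leaves several questions:
\begin{itemize}
\item How few voters, or how few issues, suffice for undecidability?
\item What remains of the hardness for generic preferences, or for lotteries over alternatives on which the voters are single-peaked?
\item Does Theorem \ref{thm:closed} hold when no variable is neutral?
\item What is the complexity when candidates take turns adding statements to their theories?
\end{itemize}

\end{document}
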